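\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\cal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wh}{\widehat}

\title{Efficient paired sample tests in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For real valued paired data, a single statistic can be asymptotically efficient at every symmetric distribution of the differences. We determine when this remains true in a separable Banach space, with efficiency measured under shrinking location shifts. For any such space and any class of symmetric distributions, we show that a statistic efficient on the whole class exists if and only if the inverse Fisher information is a Gaussian covariance and one real functional of it can be estimated consistently. If the space has finite cotype, the condition holds for the class of all symmetric distributions. No moments or densities are required, and the space need not have a smooth norm, a lattice structure, a basis or the approximation property. The resulting test has guaranteed level in finite samples. In every other space, including $C[0,1]$, adaptation is impossible even among the distributions for which an efficient statistic exists when the distribution is known. In spaces of cotype $2$, we also obtain a finite sample power bound that is uniform over all directions of the shift.
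\end{abstract}

\section{Introduction}
\label{1}
The choice between the t test, the sign test and the signed-rank test for univariate paired data depends on the unknown distribution of the differences. Asymptotically, this choice can be avoided. \citet{Stein56} observed that ignorance of a symmetric density should cost nothing, and \citet{Beran74} and \citet{Stone75} constructed procedures that attain the information bound without knowing the density. Stone's theorem covers every symmetric distribution on the line. \citet{Bickel82} developed a general theory of such adaptive procedures for finite dimensional parameters. For data in $\R^{d}$, \citet{MOT97} computed the efficiencies of spatial sign and signed-rank tests, and \citet{HP02} obtained signed-rank tests that are optimal at chosen elliptical distributions.

Curves, surfaces and operators are naturally treated as elements of an infinite dimensional Banach space. \citet{CC14} studied spatial sign and signed-rank tests for paired data in such a space. They derived Gaussian limits under shifts of order $n^{-1/2}$, assuming that the norm is twice G\^ateaux differentiable and that the dual space has type $2$. Among the $L_{p}$ spaces, only $L_{2}$ meets both assumptions. In their numerical comparison with mean based tests, the best test changed with the distribution and the shift. Recent work includes distributional approximations for Hilbert space valued $U$-statistics \citep{CD26} and sign methods for high dimensional elliptical data \citep{Feng26}. Efficiency bounds for Banach space valued parameters are classical (see \citet{VW96} and \citet{KP05}). However, we know of no published result that tells in which sample spaces the bound for a location shift can be attained at every symmetric distribution.

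In this paper, we answer this question for all separable Banach spaces. Theorem \ref{thm1} reduces adaptation over an arbitrary class of symmetric distributions to the consistent estimation of one real number. Theorem \ref{thm2} shows that in a space of finite cotype, one statistic is efficient at every symmetric distribution. This covers $L_{p}$ for $1 \leq p < \infty$, the trace class operators, all uniformly convex spaces and all spaces whose dual has type $2$. Theorem \ref{thm3} shows that no other space has this property. In such a space there is a bounded distribution at which every test is blind to some local shifts of arbitrarily large norm. Moreover, adaptation still fails after all distributions without an efficient statistic have been discarded. These results concern local shifts from compact sets. Theorem \ref{thm4} adds a power bound that is uniform over all shifts in spaces of cotype $2$, for a test that is tuned to the underlying distribution.

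Several of the tools are borrowed. The information space below is familiar from the theory of differentiable measures \citep{Bog10}. Efficient scores were approximated by growing families of moment conditions in \citet{Newey88}. In place of a basis we use a renorming of Kadec type \citep{DJ73}. The comparison of norms in Sect. \ref{3} uses the stochastic localization of \citet{Eldan13}, which was applied to norms of log-concave vectors by \citet{EL14} and \citet{BK25}. The estimation of a semicontinuous functional by optimizing over a confidence neighbourhood follows \citet{Donoho88}, and the link between consistency and Baire classes goes back to \citet{LS60}.

\section{Fisher information and efficient statistics}
\label{2}
Let $\X$ be a real, separable, infinite dimensional Banach space with norm $\|\cdot\|$ and dual $\X^{*}$. Let $(X_{i},Y_{i})$, $1 \leq i \leq n$, be i.i.d. pairs in $\X$, and put $W_{i} = Y_{i} - X_{i}$. The null hypothesis is that $W_{1}$ is symmetric, i.e., that $W_{1}$ and $-W_{1}$ have the same distribution. For a symmetric distribution $P$ and $\eta \in \X$, the \emph{model} $(P,\eta)$ is
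\[
W_{i} = \xi_{i} + n^{-1/2}\eta_{n}, \qquad \xi_{1},\xi_{2},\ldots \mbox{ i.i.d. with distribution } P, \qquad \eta_{n} \rightarrow \eta.
\]
A statement made under $(P,\eta)$ is required to hold for every such sequence $(\eta_{n})$. We write $\xi$ for a random element with distribution $P$, $P_{\eta}$ for the distribution of $\xi + \eta$, and $P\phi$ for $\int \phi \, dP$. The Euclidean norm is $|\cdot|$. The $\gamma_{j}$'s are independent standard Gaussian variables, and the $\epsilon_{j}$'s are independent random signs.

The next definition and lemma apply to any distribution on any separable Banach space.
\begin{definition}
The information space $H_{P}$ is the set of $\eta \in \X$ for which there is a real function $\ell_{\eta} \in L_{2}(P)$ with
\begin{equation}
E\{\ell_{\eta}(\xi)e^{if(\xi)}\} = i f(\eta) E\{e^{if(\xi)}\} \quad \mbox{for all } f \in \X^{*}. \label{score}
\end{equation}
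\end{definition}
The score $\ell_{\eta}$ is unique, has mean zero and is linear in $\eta$. We put
\[
\langle \eta,\eta' \rangle_{P} = P(\ell_{\eta}\ell_{\eta'}), \qquad |\eta|_{P}^{2} = P\ell_{\eta}^{2}, \qquad \sigma_{P}(f) = \sup\{f(\eta) : |\eta|_{P} \leq 1\}.
\]
Thus $|\eta|_{P}^{2}$ is the Fisher information for a shift in the direction $\eta$, and $\sigma_{P}^{2}$ is the inverse Fisher information. These do not change when $P$ is translated. The case $H_{P} = \{0\}$ is allowed.

\begin{lemma} \label{lem1}
(a) Let $\eta_{1},\ldots,\eta_{d} \in H_{P}$ be linearly independent, and write $\xi = \sum_{j} Z_{j}\eta_{j} + Y$, where $Y$ lies in a closed complement of their span. Given $Y$, the vector $Z$ has a density $p$ with $\sqrt{p} \in W^{1,2}(\R^{d})$ and $\partial_{j}p = -\ell_{\eta_{j}}p$. \\
(b) For $\eta \in H_{P}$, the path $t \mapsto P_{t\eta}$ is differentiable in quadratic mean with score $\ell_{\eta}$, and $|P_{\eta}(A) - P(A)| \leq |\eta|_{P}/2$ for every Borel set $A$. \\
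(c) If $P(K) > 3/4$, the unit ball of $H_{P}$ is contained in $K - K$. The space $H_{P}$ is a separable Hilbert space.
\end{lemma}
\begin{proof}
(a) Apply \eqref{score} to functionals of the form $s \cdot Z + g(Y)$. By uniqueness of Fourier transforms, almost surely,
\begin{equation}
E(\ell_{\eta_{j}}e^{is \cdot Z} \mid Y) = is_{j}E(e^{is \cdot Z} \mid Y) \label{cond}
\end{equation}
for all rational $s$, and hence for all $s \in \R^{d}$. So the conditional law $p$ satisfies $\partial_{j}p = -\ell_{\eta_{j}}p$ in the sense of distributions. A finite measure whose gradient is a finite measure has a density. This density lies in $W^{1,1}$ and has $\int |\nabla p|^{2}/p < \infty$, which gives $\sqrt{p} \in W^{1,2}$.

(b) Take $d = 1$ in (a). Both $\sqrt{p}$ and its derivative $-\ell_{\eta}\sqrt{p}/2$ are square integrable for the product of Lebesgue measure and the law of $Y$. Hence the translates of $\sqrt{p}$ form a differentiable path in that $L_{2}$ space. The total variation distance is $\frac{1}{2}E\int |p(z-1) - p(z)|\,dz \leq \frac{1}{2}P|\ell_{\eta}|$.

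(c) If $|\eta|_{P} \leq 1$, then $P(K - \eta) > 1/4$ by (b), so $K - \eta$ meets $K$. It follows that a Cauchy sequence in $H_{P}$ converges in $\X$. Its scores converge in the separable space $L_{2}(P)$, and \eqref{score} passes to the limit.
\end{proof}

By Lemma \ref{lem1}(b) and \citet[Thm. 7.2]{Vaart98}, the log likelihood ratio of the shift $n^{-1/2}\eta$, $\eta \in H_{P}$, has under the null hypothesis the expansion
\begin{equation}
n^{-1/2}\sum_{i=1}^{n}\ell_{\eta}(W_{i}) - |\eta|_{P}^{2}/2 + o_{P}(1). \label{lan}
\end{equation}

\begin{definition}
We denote by $G_{P}$ a zero mean Gaussian random element in $\X$ with $E f^{2}(G_{P}) = \sigma_{P}^{2}(f)$ for all $f \in \X^{*}$, if one exists. An $\X$-valued statistic $T_{n} = T_{n}(W_{1},\ldots,W_{n})$ is regular at $P$ if, under $(P,\eta)$ for every $\eta \in \X$, $n^{1/2}T_{n} - \eta$ converges weakly to a limit that does not depend on $\eta$. It is efficient at $P$ if this limit is $G_{P}$.
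\end{definition}

The terminology is justified by the convolution theorem \citep[Thm. 3.11.2]{VW96}, which in view of \eqref{lan} takes the following form. Let $J$ be a bounded operator from $\X$ into a separable Banach space. Suppose that $S_{n}$ is a statistic such that, under the shift $n^{-1/2}\eta$, $n^{1/2}S_{n} - J\eta$ has the same weak limit for all $\eta \in H_{P}$. Then the limit is the law of $G + N$, where $G$ and $N$ are independent and $G$ is a zero mean Gaussian element with $E f^{2}(G) = \sigma_{P}^{2}(f \circ J)$. In particular, if some statistic is regular at $P$, then $G_{P}$ exists, and the limit of the statistic is $G_{P}$ plus independent noise.

\subsection{A criterion for adaptation and the construction of the test}
\label{2.1}
We shall estimate finitely many linear functionals of the shift and then lift the estimates to $\X$. Since $\X$ may fail the approximation property, the lifting will be nonlinear. Choose finite dimensional subspaces $\{0\} = E_{0} \subset E_{1} \subset \cdots$ with dense union, and define the equivalent norm
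\[
\tn{x} = \sum_{j \geq 0} 2^{-j}\,\mathrm{dist}(x,E_{j}).
\]
Each $\mathrm{dist}(\cdot,E_{j})$ is the supremum of countably many elements of $\X^{*}$. Let ${\cal U}$ be the linear span of all these functionals, and let $u_{1},u_{2},\ldots$ be an algebraic basis of ${\cal U}$. The map $F_{m}x = (u_{1}(x),\ldots,u_{m}(x))$ is onto $\R^{m}$. Fix a linear right inverse $L_{m}$, and put $\|z\|_{m} = \inf\{\tn{x} : F_{m}x = z\}$. Adding to $L_{m}z$ the first suitable term of a dense sequence in $\ker F_{m}$, we obtain a Borel map $R_{m} : \R^{m} \rightarrow \X$ with
\[
F_{m}R_{m}z = z, \qquad \tn{R_{m}z} \leq \|z\|_{m} + 1/m.
\]
Finally, let $\tau(t) = t/(1+t)$, and put $a(P) = E\tau(\tn{G_{P}})$ when $G_{P}$ exists.

\begin{lemma} \label{lem2}
(a) If $x_{n} \rightarrow x$ and $m_{n} \rightarrow \infty$, then $R_{m_{n}}F_{m_{n}}x_{n} \rightarrow x$. \\
(b) Let $U_{n}$ and $U$ be random elements in $\X$. If $F_{m}U_{n}$ converges weakly to $F_{m}U$ for each $m$, and $\limsup E\tau(\tn{U_{n}}) \leq E\tau(\tn{U})$, then $U_{n}$ converges weakly to $U$.
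\end{lemma}
\begin{proof}
Suppose that $u_{l}(y_{n}) \rightarrow u_{l}(y)$ for every $l$. Then $\liminf \mathrm{dist}(y_{n},E_{j}) \geq \mathrm{dist}(y,E_{j})$ for every $j$, and so $\liminf \tn{y_{n}} \geq \tn{y}$. If also $\limsup \tn{y_{n}} \leq \tn{y}$, then $\mathrm{dist}(y_{n},E_{j}) \rightarrow \mathrm{dist}(y,E_{j})$ for every $j$. These limits tend to zero with $j$, so $(y_{n})$ is relatively compact. As ${\cal U}$ separates points, $y_{n} \rightarrow y$. Taking $y_{n} = R_{m_{n}}F_{m_{n}}x_{n}$ proves (a).

For (b), the map $x \mapsto (u_{l}(x))_{l \geq 1}$ is a Borel isomorphism of $\X$ onto a Borel subset of $\R^{\infty}$. By Skorokhod's representation, we may assume that $u_{l}(U_{n}) \rightarrow u_{l}(U)$ almost surely for all $l$. Then $\liminf \tau(\tn{U_{n}}) \geq \tau(\tn{U})$ almost surely. The condition on the expectations forces $\tau(\tn{U_{n}}) \rightarrow \tau(\tn{U})$ in $L_{1}$. The first paragraph, applied along almost surely convergent subsequences, gives $U_{n} \rightarrow U$ in probability.
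\end{proof}

Let $f_{1},f_{2},\ldots$ enumerate the rational linear combinations of the $u_{l}$'s. The unit ball of ${\cal U}$ is norming, and hence weak$^{*}$ dense in the metrizable unit ball of $\X^{*}$. So every $f \in \X^{*}$ is the pointwise limit of a sequence of $f_{j}$'s. For a finite real sequence $c$ and a distribution $Q$, define
\[
\psi_{c}(x) = \sum_{j} c_{j}\sin f_{j}(x), \qquad D_{Q}\psi_{c} = \sum_{j} c_{j}(Q\cos f_{j})f_{j} \in {\cal U}.
\]
Thus $D_{Q}\psi_{c}$ is the mean derivative of $\psi_{c}$. By \eqref{score},
\begin{equation}
P(\psi_{c}\ell_{\eta}) = (D_{P}\psi_{c})(\eta), \qquad \eta \in H_{P}. \label{ibp}
\end{equation}

\begin{lemma} \label{lem3}
If $P$ is symmetric and $u \in {\cal U}$, then $\inf\{P\psi_{c}^{2} : D_{P}\psi_{c} = u\} \leq \sigma_{P}^{2}(u)$.
\end{lemma}
\begin{proof}
Denote the infimum by $v^{2}(u)$. Since $P\cos(tf_{j}) \neq 0$ for small rational $t$, the map $D_{P}$ is onto ${\cal U}$, and $v$ is a seminorm on ${\cal U}$. Take a compact set $K$ with $P(K) \geq 0.9$. If $\sup_{K}|f_{j}| \leq 1$, then $P\cos f_{j} \geq 0.9\cos 1 - 0.1 > 1/3$, and so $v(f_{j}) \leq 3$. By scaling and by continuity on finite dimensional subspaces, $v(g) \leq 3\sup_{K}|g|$ for all $g \in {\cal U}$.

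By the Hahn--Banach theorem, there is a linear form $\Lambda$ on ${\cal U}$ with $|\Lambda| \leq v$ and $\Lambda(u) = v(u)$. By the preceding bound, $\Lambda$ is integration against a finite signed measure $\mu$ on $K$. Hence $\Lambda(g) = g(\eta)$, where $\eta = \int x \, d\mu(x) \in \X$. Since $|\Lambda(D_{P}\psi_{c})| \leq (P\psi_{c}^{2})^{1/2}$, there is an odd function $\ell$ with $P\ell^{2} \leq 1$ and $P(\ell\sin f_{j}) = f_{j}(\eta)P\cos f_{j}$ for all $j$. By symmetry, $P(\ell\cos f_{j}) = P\sin f_{j} = 0$. So \eqref{score} holds for each $f_{j}$, and by dominated convergence for each $f \in \X^{*}$. Thus $|\eta|_{P} \leq 1$, and $v(u) = u(\eta) \leq \sigma_{P}(u)$.
\end{proof}

The following theorem holds without any condition on the geometry of $\X$.
\begin{theorem} \label{thm1}
For any class ${\cal P}$ of symmetric distributions on $\X$, the following are equivalent. \\
(i) There is a statistic that is efficient at every $P \in {\cal P}$. \\
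(ii) $G_{P}$ exists for every $P \in {\cal P}$, and there is a real valued statistic $\wh{a}_{n}$ that converges in probability to $a(P)$ under $(P,0)$ for every $P \in {\cal P}$. \\
In particular, a statistic efficient at a given $P$ exists if and only if $G_{P}$ exists.
\end{theorem}
\begin{proof}
Let $n_{0} = \lfloor n^{1/2} \rfloor$. Assume (i), and let $T_{n}$ be efficient on ${\cal P}$. Form $n_{0}$ disjoint blocks of $n_{0}$ observations, and average $\tau(\tn{n_{0}^{1/2}T_{n_{0}}})$ over the blocks. The terms are bounded and independent, and their common expectation tends to $a(P)$ under $(P,0)$. This proves (ii).

Assume (ii). We first define the statistic. Choose $k = k_{n} \rightarrow \infty$ so slowly that $k$, $\max_{j \leq k}\|f_{j}\|$ and $\max_{m \leq k}\|L_{m}\|$ are $O(\log n)$. This choice does not depend on $P$. Call $W_{1},\ldots,W_{n_{0}}$ the pilot sample. Let $\wh{P}$ be its empirical distribution, and let $\wh{a}$ be $\wh{a}_{n_{0}}$ computed from it. For $l \leq k$, let $\wh{\psi}_{l} = \psi_{c}$, where $c \in \R^{k}$ solves the problem
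\begin{equation}
\mbox{minimize } \ \wh{P}\psi_{c}^{2} + |c|^{2}/k \quad \mbox{subject to } \ D_{\wh{P}}\psi_{c} = u_{l}. \label{prog}
\end{equation}
Call $m \leq k$ \emph{admissible} if \eqref{prog} is feasible with minimum at most $k$ for every $l \leq m$, and
\begin{equation}
E\tau(\|N_{m}\|_{m}) \leq \wh{a} + 1/m. \label{adm}
\end{equation}
Here the expectation is over a zero mean Gaussian vector $N_{m}$ with covariance matrix $\wh{V}_{m} = (\wh{P}(\wh{\psi}_{l}\wh{\psi}_{l'}))_{l,l' \leq m}$. For admissible $m$, the coefficient vectors of $\wh{\psi}_{1},\ldots,\wh{\psi}_{m}$ satisfy $|c| \leq k$. Let $\wh{m}$ be the largest admissible integer, and put
\begin{equation}
Z_{n} = (n-n_{0})^{-1/2}\sum_{i > n_{0}}\big(\wh{\psi}_{l}(W_{i})\big)_{l \leq \wh{m}}, \qquad T_{n} = n^{-1/2}R_{\wh{m}}Z_{n}. \label{stat}
\end{equation}
If no integer is admissible, put $T_{n} = 0$. We now study $T_{n}$ under $(P,\eta)$ with $P \in {\cal P}$. The shift of the pilot sample is $o(n_{0}^{-1/2})$, so $\wh{a} \rightarrow a(P)$ in probability.

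\emph{Step 1: uniform approximations.} The functions $\sin f_{j}$ and $\cos f_{j}$, $j \leq k$, are bounded by one and have Lipschitz constants $O(\log n)$. By Chebyshev's inequality, uniformly over $c,c' \in \R^{k}$ with $|c|,|c'| \leq k$,
\begin{equation}
\|D_{\wh{P}}\psi_{c} - D_{P}\psi_{c}\| + |(\wh{P} - P)(\psi_{c}\psi_{c'})| = o_{P}(n^{-1/5}). \label{unif}
\end{equation}
By symmetry, $E\sin f_{j}(W_{n}) = \sin f_{j}(n^{-1/2}\eta_{n})\,P\cos f_{j}$. Hence, with the same uniformity,
\begin{equation}
\begin{split}
(n-n_{0})^{1/2}E\psi_{c}(W_{n}) &= (D_{P}\psi_{c})(\eta_{n}) + o(n^{-1/5}), \\
E\{\psi_{c}(W_{n})\psi_{c'}(W_{n})\} &= P(\psi_{c}\psi_{c'}) + o(n^{-1/5}).
\end{split} \label{mom}
\end{equation}

\emph{Step 2: each coordinate is efficient.} Fix $l$ and $\delta > 0$. By Lemma \ref{lem3}, there is a fixed $\psi_{c}$ with $D_{P}\psi_{c} = u_{l}$ and $P\psi_{c}^{2} \leq \sigma_{P}^{2}(u_{l}) + \delta$. Choose nonzero rationals $t_{j}$ with $P\cos(t_{j}f_{j}) \neq 0$. With probability tending to one, the function
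\[
\psi_{c} - \sum_{j} c_{j}\,\frac{(\wh{P} - P)\cos f_{j}}{t_{j}\wh{P}\cos(t_{j}f_{j})}\,\sin(t_{j}f_{j})
\]
is feasible in \eqref{prog}. It has a fixed number of coefficients, and they converge in probability to those of $\psi_{c}$. As $\delta$ is arbitrary, the minimum in \eqref{prog} is at most $\sigma_{P}^{2}(u_{l}) + o_{P}(1)$. By \eqref{unif}, the same bound holds for $P\wh{\psi}_{l}^{2}$.

Let $h_{l} \in H_{P}$ represent the restriction of $u_{l}$ to $H_{P}$. By \eqref{ibp} and \eqref{unif}, $P(\wh{\psi}_{l}\ell_{h_{l}})$ converges in probability to $u_{l}(h_{l}) = P\ell_{h_{l}}^{2} = \sigma_{P}^{2}(u_{l})$. Therefore $P(\wh{\psi}_{l} - \ell_{h_{l}})^{2} \rightarrow 0$ in probability. It follows that, for fixed $m$, $\wh{V}_{m}$ converges in probability to $(\langle h_{l},h_{l'} \rangle_{P})_{l,l' \leq m}$, which is the covariance matrix of $F_{m}G_{P}$. So the left side of \eqref{adm} converges to $E\tau(\|F_{m}G_{P}\|_{m}) \leq a(P)$. Each fixed $m$ is thus admissible with probability tending to one, and $\wh{m} \rightarrow \infty$ in probability.

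\emph{Step 3: convergence in $\X$.} Every subsequence has a further subsequence along which \eqref{unif} and the limits of $\wh{a}$, $\wh{m}$ and all $\wh{V}_{m}$ hold almost surely. We work along it, conditionally on the pilot sample. Let $U_{n} = R_{\wh{m}}N_{\wh{m}}$. For fixed $m$, $F_{m}U_{n}$ converges weakly to $F_{m}G_{P}$. By \eqref{adm},
\[
E\tau(\tn{U_{n}}) \leq \wh{a} + 2/\wh{m} \longrightarrow a(P).
\]
So $U_{n}$ converges weakly to $G_{P}$ by Lemma \ref{lem2}(b).

We next use Yurinskii's coupling \citep[Ch. 10, Thm. 10]{Pollard02}. Consider a sum of independent zero mean vectors in $\R^{m}$ whose third absolute moments add up to $b$. It can be coupled with a Gaussian vector having the same mean and covariance so that the probability of a difference exceeding $3\delta$ tends to zero with $mb/\delta^{3}$. For $Z_{n} - EZ_{n}$, the quantity $mb$ is at most $n^{-1/2}$ times a power of $\log n$, and we take $\delta = n^{-1/10}$. By \eqref{prog}, \eqref{unif} and \eqref{mom}, the entries of the mean and the covariance of $Z_{n}$ differ from those of $F_{\wh{m}}\eta_{n}$ and $\wh{V}_{\wh{m}}$ by $o(n^{-1/5})$. Also, $\|A^{1/2} - B^{1/2}\| \leq \|A - B\|^{1/2}$ in operator norm for nonnegative definite matrices. We therefore obtain a coupling with
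\[
Z_{n} = F_{\wh{m}}\eta_{n} + N_{\wh{m}} + e_{n} = F_{\wh{m}}(\eta_{n} + U_{n} + L_{\wh{m}}e_{n}), \qquad |e_{n}| = o_{P}(n^{-1/20}).
\]
The argument of $F_{\wh{m}}$ on the right converges weakly to $\eta + G_{P}$. By Lemma \ref{lem2}(a) and the extended continuous mapping theorem, so does $n^{1/2}T_{n} = R_{\wh{m}}Z_{n}$. Integration over the pilot sample proves (i).
\end{proof}

We now turn the statistic \eqref{stat} into a test. Let $T_{n}^{\epsilon}$ be its value when $W_{i}$ is replaced by $\epsilon_{i}W_{i}$ for $i > n_{0}$. Let $p_{n}$ be the proportion of sign vectors with $\|T_{n}^{\epsilon}\| \geq \|T_{n}\|$. To guard against fixed alternatives, put
\[
M_{n} = \sum_{j \geq 1}\frac{2^{-j}}{1 + \|f_{j}\|^{2}}\Big\{n^{-1}\sum_{i=1}^{n}\sin f_{j}(W_{i})\Big\}^{2}.
\]
Given $\alpha \in (0,1)$, let $\alpha_{n} = \alpha n^{-1/2}$. We reject the null hypothesis if $p_{n} \leq \alpha - \alpha_{n}$ or $nM_{n} > 1/\alpha_{n}$.

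\begin{corollary} \label{cor1}
For every $n$, this test has size at most $\alpha$ under every symmetric distribution. It is consistent against every distribution that is not symmetric. Under $(P,\eta)$ with $P \in {\cal P}$, all limit points of its power lie between $\Pr(\|\eta + G_{P}\| > c_{\alpha})$ and $\Pr(\|\eta + G_{P}\| \geq c_{\alpha})$, where $c_{\alpha}$ is the $(1-\alpha)$ quantile of $\|G_{P}\|$. In particular, the limiting power tends to one as $\|\eta\| \rightarrow \infty$.
\end{corollary}
\begin{proof}
Under symmetry, $\Pr(p_{n} \leq t) \leq t$ and $E(nM_{n}) \leq 1$, which bounds the size. If $W_{1}$ is not symmetric, then $E\sin f_{j}(W_{1}) \neq 0$ for some $j$, and $M_{n}$ has a positive limit. This gives consistency.

Under $(P,\eta)$, $E(nM_{n})$ is bounded, so the second rejection rule is asymptotically negligible. Let $\epsilon$ and $\epsilon'$ be independent sign vectors, and write $\wh{\psi} = (\wh{\psi}_{l})_{l \leq \wh{m}}$, which is an odd function. Given the pilot sample, the vectors $(\epsilon_{i}\wh{\psi}(W_{i}),\epsilon_{i}'\wh{\psi}(W_{i}))$ have mean zero and a block diagonal covariance matrix. Step 3 applied to them shows that $n^{1/2}(T_{n}^{\epsilon},T_{n}^{\epsilon'})$ converges weakly to two independent copies of $G_{P}$. For bounded continuous $\phi$, the average of $\phi(n^{1/2}\|T_{n}^{\epsilon}\|)$ over $\epsilon$ therefore has mean tending to $E\phi(\|G_{P}\|)$ and variance tending to zero. So the randomization distribution converges in probability to the law of $\|G_{P}\|$. The support of this law is $\{0\}$ or $[0,\infty)$, and hence the critical value converges in probability to $c_{\alpha}$.
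\end{proof}

\section{Adaptation and the cotype of the sample space}
\label{3}
\begin{definition}
A normed space has cotype $q \in [2,\infty)$ with constant $C \geq 1$ if $(\sum_{i}\|x_{i}\|^{q})^{1/q} \leq C E\|\sum_{i}\epsilon_{i}x_{i}\|$ for all finite sequences $(x_{i})$. It has finite cotype if this holds for some $q$ and $C$.
\end{definition}
We refer to \citet[Ch. 9]{LT91} for details. To verify condition (ii) of Theorem \ref{thm1}, we need to bound $G_{P}$ in terms of a set on which $P$ is concentrated. This is done in the next two lemmas.

For a norm on $\R^{d}$ and a nonnegative definite matrix $\Gamma$, put $g(\Gamma) = E\|\Gamma^{1/2}\gamma\|$, where the expectation is over $\gamma = (\gamma_{1},\ldots,\gamma_{d})$ only. Inequalities between matrices refer to the Loewner order. The function $g$ is increasing and subadditive, and $g(t\Gamma) = t^{1/2}g(\Gamma)$.

\begin{lemma} \label{lem4}
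Suppose that the norm has cotype $q$ with constant $C$. There is a constant $M$, depending only on $q$ and $C$, such that $Eg(\Gamma) \leq M\delta^{1/q}g(I)$ for every $\delta > 0$ and every random matrix with $0 \leq \Gamma \leq I$ and $E\Gamma \leq \delta I$.
\end{lemma}
\begin{proof}
Assume that $g(I) = 1$, and let $M$ be the best constant for the given norm. It is finite, because $g(\Gamma)$ is bounded both by one and by a multiple of $(\mathrm{tr}\,\Gamma)^{1/2}$. Let $\delta \leq 1$ and $N = \lfloor 1/\delta \rfloor$. Put $S = \Gamma_{1} + \cdots + \Gamma_{N}$, where the $\Gamma_{i}$'s are independent copies of $\Gamma$. Apply the cotype inequality to the vectors $\Gamma_{i}^{1/2}\gamma^{(i)}$, with independent copies $\gamma^{(i)}$ of $\gamma$. Together with Jensen's inequality, this gives
\begin{equation}
N^{1/q}Eg(\Gamma) \leq C\,Eg(S). \label{cot}
\end{equation}

We next bound the moments of $S$. Let ${\cal H}_{r}$ be the space of sums of square integrable $\R^{d}$-valued functions, each depending on at most $r$ of the $\Gamma_{i}$'s. Let $E_{i}$ denote integration over $\Gamma_{i}$. For $\Psi \in {\cal H}_{r}$, the Hoeffding decomposition gives $\sum_{i}E|\Psi - E_{i}\Psi|^{2} \leq rE|\Psi|^{2}$. Since $E_{i}\Psi$ is independent of $\Gamma_{i}$ and $N\delta \leq 1$,
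\[
E\langle \Psi,S\Psi \rangle \leq 2\sum_{i}E|\Gamma_{i}^{1/2}E_{i}\Psi|^{2} + 2\sum_{i}E|\Psi - E_{i}\Psi|^{2} \leq 2(1+r)E|\Psi|^{2}.
\]
For $v \in \R^{d}$, both $S^{r-1}v$ and $S^{r}v$ belong to ${\cal H}_{r}$. The Cauchy--Schwarz inequality for the nonnegative form on the left gives
\[
E|S^{r}v|^{2} \leq 2(1+r)(E|S^{r}v|^{2})^{1/2}(E|S^{r-1}v|^{2})^{1/2}.
\]
With $r_{0} = \lceil q/2 \rceil$ and $b = \{2^{r_{0}}(r_{0}+1)!\}^{2}$, we obtain $ES^{2r_{0}} \leq bI$. So the spectral projection $1\{S > t\}$ has expectation at most $bt^{-q}I$ for $t \geq 1$.

For $\lambda \geq 1$, we have $S \leq \lambda I + \sum_{j \geq 0}2^{j+1}\lambda\,1\{S > 2^{j}\lambda\}$. Applying the definition of $M$ to these projections, we get
\[
Eg(S) \leq \lambda^{1/2} + \sum_{j \geq 0}(2^{j+1}\lambda)^{1/2}Mb^{1/q}(2^{j}\lambda)^{-1} \leq \lambda^{1/2} + 5Mb^{1/q}\lambda^{-1/2}.
\]
Now use \eqref{cot} and $N \geq 1/(2\delta)$, and note that $Eg(\Gamma) \leq \delta^{1/q}$ when $\delta > 1$. It follows that
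\[
M \leq \sqrt{2}\,C(\lambda^{1/2} + 5Mb^{1/q}\lambda^{-1/2}).
\]
The choice $\lambda^{1/2} = 15Cb^{1/q}$ gives $M \leq 43C^{2}b^{1/q}$.
\end{proof}

\begin{lemma} \label{lem5}
Let $P$ be a distribution on a separable Banach space of cotype $q$ with constant $C$. Let $\eta_{1},\ldots,\eta_{d}$ be orthonormal in $H_{P}$, and let $P(K) \geq 0.9$. Suppose that every element of $(K - K) \cap \mathrm{span}(\eta_{1},\ldots,\eta_{d})$ has norm at most $r$, where $r > 0$. Then
\[
E\Big\|\sum_{j=1}^{d}\gamma_{j}\eta_{j}\Big\| \leq C_{1}r,
\]
where $C_{1}$ depends only on $q$ and $C$.
\end{lemma}
\begin{proof}
Give $\R^{d}$ the norm $\|z\| = \|\sum_{j}z_{j}\eta_{j}\|$, so that the left side is $g(I)$. In the notation of Lemma \ref{lem1}(a), let $Z'$ be a conditionally independent copy of $Z$ given $Y$, and put $Z^{*} = Z - Z'$. Then $\Pr(\|Z^{*}\| \leq r) \geq 0.8$. By \eqref{cond}, the law of $Z^{*}$ has the scores $E(\ell_{\eta_{j}} \mid Z^{*})$. So it has a density $p^{*}$ with Fisher information matrix at most $I$. By Lemma \ref{lem1}(c), $\|v\| \leq 2r|v|$ for all $v \in \R^{d}$.

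The function $\chi(z) = (1 - \|z\|/(2r))_{+}$ is therefore $1$-Lipschitz in the Euclidean norm, and $E\chi^{2}(Z^{*}) \geq 1/5$. Let $U$ have the density $p = \chi^{2}p^{*}/E\chi^{2}(Z^{*})$. Then $\|U\| \leq 2r$, and
\[
4\int(\partial_{v}\sqrt{p})^{2} \leq 20(|v| + |v|/2)^{2} = 45|v|^{2}.
\]
So the Fisher information matrix of $p$ is at most $45I$.

Let $B$ be an independent standard Brownian motion in $\R^{d}$, and put $O_{t} = tU + B_{t}$ for $0 \leq t \leq 1$. Given $(O_{s})_{s \leq t}$, the vector $U$ has a density proportional to $p(z)\exp(O_{t} \cdot z - t|z|^{2}/2)$. Denote its mean by $\mu_{t}$, its covariance matrix by $A_{t}$ and its Fisher information matrix by $I_{t}$. The filtering equation \citep{FKK72} states that $d\mu_{t} = A_{t}\,d\widetilde{B}_{t}$, where $\widetilde{B}_{t} = O_{t} - \int_{0}^{t}\mu_{s}\,ds$ is a Brownian motion in the filtration of $O$.

At $z = U$, the gradient of the logarithm of the conditional density equals $\nabla\log p(U) + B_{t}$. Hence $EI_{t} \leq (45 + t)I$. The conditional density has compact support and lies in $W^{1,1}$, so the Cram\'er--Rao inequality gives $A_{t}^{-1} \leq I_{t}$. For $\delta > 0$, let $\Pi_{t}$ be the spectral projection $1\{A_{t} < \delta\}$, and put $\Gamma = \int_{0}^{1}\Pi_{t}\,dt$. Since $\Pi_{t} \leq \delta A_{t}^{-1}$, we have $0 \leq \Gamma \leq I$ and $E\Gamma \leq 46\delta I$.

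With a further independent Brownian motion $B'$, consider the martingale
\[
\zeta_{t} = \mu_{t} - \mu_{0} + \delta\int_{0}^{t}\Pi_{s}\,dB_{s}'.
\]
Its quadratic variation has the density $A_{t}^{2} + \delta^{2}\Pi_{t} \geq \delta^{2}I$. The function $h(t,z) = E\|z + \delta(1-t)^{1/2}\gamma\|$ is convex and Lipschitz in $z$, and it satisfies $\partial_{t}h + \delta^{2}\Delta h/2 = 0$ for $t < 1$. By It\^o's formula, $h(t,\zeta_{t})$ is a submartingale. Given $O$, the integral $\int_{0}^{1}\Pi_{s}\,dB_{s}'$ is Gaussian with covariance $\Gamma$. So, by Lemma \ref{lem4},
\[
\delta g(I) = h(0,0) \leq E\|\zeta_{1}\| \leq 4r + \delta Eg(\Gamma) \leq 4r + \delta M(46\delta)^{1/q}g(I).
\]
Choosing $\delta$ with $M(46\delta)^{1/q} = 1/2$, we get $g(I) \leq 8r/\delta$.
\end{proof}

In the following theorem, the main case is $\X_{0} = \X$.
\begin{theorem} \label{thm2}
Let $\X_{0}$ be a separable Banach space of finite cotype that is continuously embedded in $\X$. There is a statistic that is efficient at every symmetric distribution $P$ with $P(\X_{0}) = 1$. In particular, if $\X$ has finite cotype, one statistic is efficient at every symmetric distribution on $\X$.
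\end{theorem}
\begin{proof}
Let $Q$ be any distribution on $\X_{0}$. Its information space is the same whether computed in $\X_{0}$ or in $\X$. Indeed, the latter space is contained in $\X_{0}$ by Lemma \ref{lem1}(c). Moreover, \eqref{score} for $f \in \X_{0}^{*}$ follows from Lemma \ref{lem1}(b) by differentiating $t \mapsto Q_{t\eta}e^{if}$. We work in $\X_{0}$ from now on, and verify condition (ii) of Theorem \ref{thm1}.

\emph{Existence.} Let $(\eta_{j})$ be an orthonormal basis of $H_{Q}$. By Lemma \ref{lem5} with $K$ a ball, the partial sums of $\sum_{j}\gamma_{j}\eta_{j}$ are bounded in $L_{1}$. By L\'evy's inequality they are almost surely bounded. In a space that contains no copy of $c_{0}$, an almost surely bounded series of independent symmetric terms converges almost surely \citep[Thm. 9.29]{LT91}. A space of finite cotype contains no such copy. The sum of the series is $G_{Q}$.

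\emph{Semicontinuity.} We claim that
\begin{equation}
\limsup a(Q_{n}) \leq a(Q) \quad \mbox{whenever } Q_{n} \rightarrow Q \mbox{ weakly on } \X_{0}. \label{usc}
\end{equation}
Take a compact set $K$ with $Q_{n}(K) \geq 0.9$ for all $n$, and let $r > 0$. The compact sets $(K - K) \cap \ker F_{m}$ decrease to $\{0\}$, so one of them lies in the ball of radius $r$. Split $H_{Q_{n}}$ into $H_{Q_{n}} \cap \ker F_{m}$ and its orthogonal complement, and write accordingly $G_{Q_{n}} = G_{n}' + G_{n}''$. By Lemma \ref{lem5} and Fatou's lemma, $E\|G_{n}'\| \leq C_{1}r$. By Lemma \ref{lem1}(c), $G_{n}''$ is a sum of at most $m$ terms $\gamma_{j}\eta_{j}$ with $\eta_{j} \in K - K$, so the sequence $(G_{n}'')$ is tight. As $r$ is arbitrary, $(G_{Q_{n}})$ is tight.

Let $G$ be its weak limit along a subsequence. Then $G$ is a zero mean Gaussian element with $Ef^{2}(G) = \lim\sigma_{Q_{n}}^{2}(f)$. Fix $f$, and choose $h_{n}$ in the unit ball of $H_{Q_{n}}$ with $f(h_{n}) = \sigma_{Q_{n}}(f)$. Since $h_{n} \in K - K$, we may assume that $h_{n} \rightarrow h$. Let $\phi$ be a real linear combination of sines and cosines of continuous linear functionals. By \eqref{score},
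\[
|Q_{n}(\partial_{h_{n}}\phi)| \leq (Q_{n}\phi^{2})^{1/2},
\]
and this inequality passes to the limit. By the Riesz representation theorem, $h \in H_{Q}$ and $|h|_{Q} \leq 1$. Thus $Ef^{2}(G) = f^{2}(h) \leq Ef^{2}(G_{Q})$ for every $f$. Anderson's inequality gives $E\tau(\tn{G}) \leq a(Q)$, which proves \eqref{usc}.

\emph{Estimation.} The differences $W_{i} - W_{1} = \xi_{i} - \xi_{1}$, $i \geq 2$, do not depend on the shift. Given $\xi_{1}$, they are i.i.d. in $\X_{0}$. Their distribution $Q$ is a translate of $P$, so $a(Q) = a(P)$. Let $Q'$ and $Q''$ be the empirical distributions of two disjoint groups of $\lfloor (n-1)/2 \rfloor$ of these differences. With $d$ the bounded Lipschitz metric for distributions on $\X_{0}$, put
\[
\wh{r} = d(Q',Q'') + n^{-1/3}, \qquad \wh{a}_{n} = \sup\{a(\widetilde{Q}) : d(\widetilde{Q},Q') < \wh{r}\}.
\]
This is a lower semicontinuous function of $(Q',\wh{r})$, and hence measurable. We set $\wh{a}_{n} = 0$ if some difference lies outside $\X_{0}$.

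We argue conditionally on $\xi_{1}$. Jensen's inequality gives $Ed(Q',Q) \leq Ed(Q',Q'')$, and both distances have variance $O(1/n)$ by the Efron--Stein inequality. So $d(Q',Q) < \wh{r}$, and hence $\wh{a}_{n} \geq a(Q)$, with probability tending to one. Empirical distributions on a separable space converge weakly, so $d(Q',Q)$ and $\wh{r}$ tend to zero in probability. By \eqref{usc}, $\wh{a}_{n} \rightarrow a(Q) = a(P)$ in probability.
\end{proof}

For example, let $\X = C[0,1]$ and fix $\beta \in (0,1]$. The $\beta$-H\"older functions lie in the Sobolev space $W^{s,p}[0,1]$ for $0 < 1/p < s < \beta$. This space has finite cotype and embeds continuously in $C[0,1]$. So one statistic is efficient in the supremum norm at all symmetric processes with $\beta$-H\"older paths. The next theorem shows that some restriction on the distributions is needed.

\begin{theorem} \label{thm3}
Suppose that $\X$ does not have finite cotype. \\
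(a) There is a compactly supported symmetric distribution $P$ with the following property. Consider any sequence of tests with asymptotic size at most $\alpha$ at $P$, and let $\beta_{n}(\eta)$ be the power at the shift $n^{-1/2}\eta$. Then
\[
\inf_{\|\eta\| \geq r}\ \liminf_{n \rightarrow \infty}\beta_{n}(\eta) \leq \alpha \quad \mbox{for every } r > 0.
\]
(b) Let ${\cal P}$ be the class of compactly supported symmetric distributions at which some statistic is efficient. No single statistic is regular at every $P \in {\cal P}$.
\end{theorem}
\begin{proof}
By the theorem of \citet{MP76}, a space without finite cotype contains $2$-isomorphic copies of $\ell_{\infty}^{N}$ for all $N$. This applies to every closed subspace of $\X$ of finite codimension. Let $N_{j} = \lceil \exp(8^{j}) \rceil$. Mazur's construction of basic sequences then gives subspaces $\X_{j} = \mathrm{span}(x_{j1},\ldots,x_{jN_{j}})$, $j \geq 1$, that form a Schauder decomposition of their closed span and satisfy
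\[
\max_{i}|t_{i}| \leq \Big\|\sum_{i}t_{i}x_{ji}\Big\| \leq 2\max_{i}|t_{i}|.
\]
Let the $\zeta_{ji}$'s be i.i.d. with density $\cos^{2}(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^{2}$. For $s$ in the compact space $\Theta = \prod_{j \geq 1}[0,2^{-j}]$, let $P^{(s)}$ be the distribution of
\[
\sum_{j \geq 1}2^{-j}b_{j}\sum_{i \leq N_{j}}\zeta_{ji}x_{ji},
\]
where the $b_{j}$'s are further independent variables with $\Pr(b_{j} = 0) = s_{j} = 1 - \Pr(b_{j} = 1)$. Each $P^{(s)}$ is symmetric and compactly supported, and $s \mapsto P^{(s)}$ is continuous in total variation.

If $s_{j} = 0$, the vectors $x_{ji}$, $i \leq N_{j}$, are orthogonal in $H_{P^{(s)}}$, each with norm $\pi 2^{j}$. If $s_{j} > 0$, the $j$th component of $P^{(s)}$ has exactly one atom. By Lemma \ref{lem1}(c), the elements of $H_{P^{(s)}}$ lie in the closed span of the $\X_{j}$'s. By Lemma \ref{lem1}(b), their $j$th component vanishes when $s_{j} > 0$.

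(a) Take $P = P^{(0)}$, and fix $r$ and $j$. By \eqref{lan}, the likelihood ratios of the shifts $n^{-1/2}rx_{ji}$, $i \leq N_{j}$, converge jointly in law to the variables $\exp(\mu\gamma_{i} - \mu^{2}/2)$, where $\mu = \pi 2^{j}r$. Let $L$ be the average of these variables. The total variation distance between the null distribution of the sample and the uniform mixture of the $N_{j}$ alternatives converges to
\[
E(1 - L)_{+} \leq \{\mathrm{Var}(L)\}^{1/2} \leq \delta_{j}, \qquad \mbox{where } \delta_{j} = \exp\{(\pi^{2}4^{j}r^{2} - 8^{j})/2\}.
\]
Hence $\liminf_{n}\beta_{n}(rx_{ji}) \leq \alpha + \delta_{j}$ for some $i$. Since $\|rx_{ji}\| \geq r$ and $\delta_{j} \rightarrow 0$, this proves (a).

(b) If only finitely many $s_{j}$'s vanish, $H_{P^{(s)}}$ is finite dimensional. Then $G_{P^{(s)}}$ exists, and $P^{(s)} \in {\cal P}$ by Theorem \ref{thm1}. Suppose that $T_{n}$ is regular at all these distributions. For $r = 1,2,\ldots$, let $\Theta_{r}$ be the set of $s$ such that
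\[
\Pr(n^{1/2}\|T_{n}\| \leq r) \geq 1/2 \quad \mbox{for all } n
\]
when the data are drawn from $P^{(s)}$. These sets are closed. By tightness, they cover the set $\{s : s_{j} > 0 \mbox{ for all } j\}$, which is a dense $G_{\delta}$ in $\Theta$. By Baire's theorem, some $\Theta_{r}$ has nonempty interior. For every large $j$, it therefore contains a point $s$ whose only vanishing coordinate is $s_{j}$.

At this point, the limit law of $n^{1/2}T_{n}$ gives mass at least $1/2$ to the closed ball of radius $r$. By the convolution theorem and Anderson's inequality, so does the law of $G_{P^{(s)}} = (\pi 2^{j})^{-1}\sum_{i}\gamma_{i}x_{ji}$. However,
\[
\|G_{P^{(s)}}\| \geq (\pi 2^{j})^{-1}\max_{i \leq N_{j}}|\gamma_{i}|,
\]
which tends to infinity in probability as $j \rightarrow \infty$. This is a contradiction.
\end{proof}

Theorems \ref{thm1}--\ref{thm3} and Corollary \ref{cor1} together give the following characterization.
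\begin{corollary} \label{cor2}
Let $\alpha \in (0,1)$. The following are equivalent. \\
(i) $\X$ has finite cotype. \\
(ii) One statistic is efficient at every symmetric distribution on $\X$. \\
(iii) One statistic is regular at every symmetric $P$ for which $G_{P}$ exists. \\
(iv) For every symmetric $P$, there are tests of level $\alpha$ whose power satisfies $\liminf_{n}\beta_{n}(\eta) \rightarrow 1$ as $\|\eta\| \rightarrow \infty$.
\end{corollary}

\subsection{Comparison with sign, signed-rank and mean based tests}
\label{3.1}
Under the assumptions of \citet[Thm. 2]{CC14}, the spatial sign and signed-rank statistics have Gaussian limits. The mean is $J\eta$ for a bounded operator $J$, and the covariance does not depend on $\eta$. The same holds for the sample mean whenever it satisfies the central limit theorem. By the convolution theorem, each of these limits has the form
\[
J(\eta + G_{P}) + N,
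\]
where $N$ is independent of $G_{P}$ and its law does not depend on $\eta$. So each can be obtained from the limit of $n^{1/2}T_{n}$ by applying a linear map and adding noise. This does not imply that the test based on $\|T_{n}\|$ is the most powerful one in every direction, since $J$ may give more weight to some directions than to others.

An explicit comparison is possible for the distributions in their numerical study. Let $\X$ be a Hilbert space and $\xi = \rho G$. Here $G$ is a zero mean Gaussian element of infinite rank, $\rho > 0$ is independent of $G$, and $\kappa = E\rho^{-2} < \infty$. The variable $\rho$ is a function of $\xi$, by the law of large numbers for the squared standardized coordinates. If $\eta$ lies in the Cameron--Martin space of $G$ and has score $\ell$ for the law of $G$, then \eqref{score} holds with $\ell_{\eta}(\xi) = \ell(G)/\rho$. For any other $\eta$, there are functionals $g_{j}$ with $g_{j}(\eta) = 1$ and $g_{j}(\xi) \rightarrow 0$ in probability, which rules out \eqref{score}. Hence $G_{P}$ has the law of $\kappa^{-1/2}G$.

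Let $c$ be the $(1-\alpha)$ quantile of $\|G\|$, and suppose that $E\rho^{2} < \infty$. The test of Corollary \ref{cor1} and the test based on the norm of the sample mean have the limiting powers
\[
\Pr(\|\kappa^{1/2}\eta + G\| > c) \quad \mbox{and} \quad \Pr(\|(E\rho^{2})^{-1/2}\eta + G\| > c),
\]
respectively. The relative efficiency is thus $E\rho^{2}\,E\rho^{-2} \geq 1$ at every level and in every direction. For the t process with $\nu > 2$ degrees of freedom, it equals $\nu/(\nu - 2)$. Moreover, $\kappa = 1$ for every $\nu > 0$. So even under the t process with one degree of freedom, the test has the limiting power that the mean based test has under the corresponding Gaussian process.

\section{Finite sample power in spaces of cotype $2$}
\label{4}
Corollary \ref{cor1} lets $n$ tend to infinity before the direction of the shift is varied. In spaces of cotype $2$, all directions can be handled at a fixed sample size. These spaces include $L_{1}$, the trace class operators and every space whose dual has type $2$. For an even function $F : \X \rightarrow \R$, put $\kappa_{ij} = F(W_{i} + W_{j}) - F(W_{i} - W_{j})$, and reject the null hypothesis if
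\begin{equation}
\sum_{i<j}\kappa_{ij} > \Big(\alpha^{-1}\sum_{i<j}\kappa_{ij}^{2}\Big)^{1/2}. \label{energy}
\end{equation}
When $F$ is the Euclidean norm, this is the kernel of \citet{SM01}. We replace the norm by a convex function adapted to $P$.

\begin{theorem} \label{thm4}
Let $\X$ have cotype $2$ with constant $C$, and let $\alpha,\beta \in (0,1)$. There is a constant $\lambda = \lambda(C,\alpha,\beta)$ with the following property. For each symmetric $P$ with $0 < E\|\xi\| < \infty$, there is an even convex $1$-Lipschitz function $F$ such that the test \eqref{energy} has size at most $\alpha$ under every symmetric distribution, and has power at least $1 - \beta$ under $P_{\theta}$ whenever
\[
n \geq \lambda^{2} \quad \mbox{and} \quad \|\theta\| \geq \lambda n^{-1/2}E\|\xi\|.
\]
\end{theorem}
\begin{proof}
By scaling, assume that $E\|\xi\| = 1$. Let ${\cal F}$ be the set of even convex $1$-Lipschitz functions that vanish at zero. It is convex, and it is compact and metrizable for pointwise convergence. The quantity
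\[
\Delta_{F}(\theta) = E\{F(\xi_{1} + \xi_{2} + 2\theta) - F(\xi_{1} + \xi_{2})\}
\]
is nonnegative, even in $\theta$, and linear and continuous in $F$. We claim that some $F \in {\cal F}$ has $\Delta_{F}(\theta) \geq \|\theta\|^{2}/(9C^{2})$ whenever $\|\theta\| \leq 2$. By compactness, it is enough to treat finitely many nonzero $\theta_{j}$'s. By the minimax theorem, it is then enough to find, for any weights $w_{j} \geq 0$ with $\sum_{j}w_{j}\|\theta_{j}\|^{2} = 1$, a function $F \in {\cal F}$ with $\sum_{j}w_{j}\Delta_{F}(\theta_{j}) \geq 1/(9C^{2})$.

Let $S_{t}$ be an independent compound Poisson process that makes each of the jumps $2\theta_{j}$ and $-2\theta_{j}$ at rate $w_{j}/2$. Let $V_{t}$ be the sum of the squared norms of its jumps up to time $t$. Then $EV_{t} = 4t$, and $EV_{t}^{2} \leq 16t^{2} + 64t \leq 32t^{2}$ for $t \geq 4$. For such $t$, the cotype inequality and H\"older's inequality give
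\[
C\,E\|S_{t}\| \geq EV_{t}^{1/2} \geq (EV_{t})^{3/2}(EV_{t}^{2})^{-1/2} \geq t^{1/2}.
\]
The function $h(t) = E\|\xi_{1} + \xi_{2} + S_{t}\|$ thus satisfies $h(0) \leq 2$ and $h(9C^{2}) \geq E\|S_{9C^{2}}\| \geq 3$. So $h'(t) \geq 1/(9C^{2})$ for some $t$. But $h'(t) = \sum_{j}w_{j}\Delta_{F}(\theta_{j})$ for $F(x) = E\|x + S_{t}\| - E\|S_{t}\|$, which proves the claim.

For $\|\theta\| \geq 2$, the norm itself has $\Delta_{\|\cdot\|}(\theta) \geq 2\|\theta\| - 2 \geq \|\theta\|$. Averaging the norm with the function given by the claim, we obtain $F \in {\cal F}$ with
\begin{equation}
\Delta_{F}(\theta) \geq \min(\|\theta\|^{2},\|\theta\|)/(18C^{2}) \quad \mbox{for all } \theta \in \X. \label{curv}
\end{equation}

Replacing each $W_{i}$ by $\epsilon_{i}W_{i}$ changes $\kappa_{ij}$ to $\epsilon_{i}\epsilon_{j}\kappa_{ij}$. Chebyshev's inequality for the signs therefore bounds the size by $\alpha$. Under $P_{\theta}$, the symmetry of $\xi_{2}$ gives $E\kappa_{12} = \Delta_{F}(\theta)$ and $|E(\kappa_{12} \mid W_{1})| \leq 2\|\theta\|$. Also $|\kappa_{12}| \leq 2\min(\|W_{1}\|,\|W_{2}\|)$, so that $E\kappa_{12}^{2} \leq 4(1 + \|\theta\|)^{2}$. Divide \eqref{energy} by $n(n-1)/2$. The left side becomes a $U$-statistic with mean $\Delta_{F}(\theta)$. Its standard deviation and the root mean square of the right side are both at most an absolute constant times
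\[
\alpha^{-1/2}\{n^{-1/2}\|\theta\| + n^{-1}(1 + \|\theta\|)\}.
\]
If $n \geq \lambda^{2} \geq 2$ and $\|\theta\| \geq \lambda n^{-1/2}$, this is at most $54C^{2}\alpha^{-1/2}\lambda^{-1}\Delta_{F}(\theta)$ by \eqref{curv}. Chebyshev's inequality completes the proof when $\lambda$ is large enough.
\end{proof}
By \eqref{lan}, the order $n^{-1/2}$ cannot be improved when $H_{P} \neq \{0\}$.

\section*{Concluding remarks}
We have characterized the separable Banach spaces in which one paired sample statistic is efficient at every symmetric distribution under shrinking location shifts. They are the spaces of finite cotype. Smoothness of the norm, the type of the space or of its dual, and the existence of moments or a basis play no role. In the remaining spaces, ignorance of the distribution has a real cost, and Theorem \ref{thm1} identifies the classes of distributions over which this cost can be avoided.

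The results have two limitations. First, the statistic \eqref{stat} establishes what is possible, and it is not intended for small samples. Its dimension grows slowly, and the estimator $\wh{a}_{n}$ is defined by an infinite dimensional optimization. Second, its convergence is uniform only over compact sets of local shifts, so it does not yield an $n^{1/2}$-consistent estimator of an arbitrary unknown centre. Theorem \ref{thm4} gives uniformity over all shifts, but it needs cotype $2$ and a function $F$ that depends on $P$. We have not been able to decide whether a test that does not depend on $P$ can have such uniform power in every space of finite cotype.

\end{document}
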